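\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,microtype}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title[Quantization in sliced Wasserstein distance]{Quantization of Gaussian measures in sliced Wasserstein distance on infinite dimensional Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how well $n$ freely chosen weighted points can approximate an infinite dimensional Gaussian measure in Han's sliced Wasserstein distance $SW_p^\gamma$. Independent samples do no better than $n^{-1/2}$. For $p=2$ we show that the optimal error is $n^{-1/2-\Theta(1/k_n)}$, where $k_n$ is the number of eigenvalues of the reference measure $\gamma$ above $1/\log n$. For $p<2$ the gain over sampling is polynomial. If the eigenvalues of $\gamma$ decay exponentially, the optimal exponent is $1/p$. If they decay polynomially, it lies strictly between $1/2$ and $1/p$.
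\end{abstract}
\maketitle

\section{Introduction}
Let $X$ be an infinite dimensional separable Hilbert space with unit sphere $S$. Let $\gamma$ be a nondegenerate centered Gaussian measure on $X$, and let $\gamma_S$ be its surface measure on $S$, normalized to have mass one. Han~\cite{Han} defined the sliced Wasserstein distance of order $p\ge1$ by
\[
SW_p^\gamma(\mu,\nu)=\Big(\int_S W_p^p(\hat\mu_\theta,\hat\nu_\theta)\,\gamma_S(\dd\theta)\Big)^{1/p},
\]
where $\hat\mu_\theta$ is the law of $\ip\theta x$ under $\mu$. The associated quantization error of $\mu$ is
\[
q_{n,p}=\inf\{SW_p^\gamma(\mu,\nu):\ \nu\text{ is a probability measure on $X$ with at most $n$ atoms}\}.
\]

In the ordinary Wasserstein distance, measures such as the Wiener measure are approximated only at a logarithmic rate, whether the atoms are sampled~\cite{Lei} or optimized~\cite{LP,DFMS}. Slicing changes this for sampled atoms. Polynomial rates are proved in~\cite{Han} for independent samples and in~\cite{Wang} for Markov processes. Independent samples cannot beat $n^{-1/2}$, because their mean already has an error of that size.

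It is natural to ask whether optimized atoms can do better, and we have not found this question in the literature. For the related half-space discrepancy in $\R^d$, the optimal mean square rate is $n^{-1/2-1/(2d)}$, see~\cite{Alexander}. This suggests that the gain disappears in infinite dimensions.

We show that a substantial gain survives for Gaussian $\mu$. For $p=2$, Theorem~\ref{thm:two} gives
\[
q_{n,2}=n^{-1/2-\Theta(1/k_n)},\qquad k_n=\#\{i:\lambda_i\ge1/\log n\},
\]
where $\lambda_i$ are the covariance eigenvalues of $\gamma$. Thus the sphere behaves as if it had dimension comparable to $k_n$, and the gain exceeds every power of $\log n$. This effect comes from the surface measure: it can fail if one slices along a normalized Gaussian vector instead, see Remark~\ref{rem:cone}. For $p<2$, Theorem~\ref{thm:p} gives a polynomial gain. The exponent is $1/p$ when $\lambda_i$ decays exponentially, so for $p=1$ it is the same as on the real line. When $\lambda_i$ decays polynomially, the exponent is strictly smaller than $1/p$. The choice of $\gamma$, whose influence is raised as a question in the September 2023 version of~\cite{Han}, therefore changes the optimal exponent for a fixed target.

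We treat targets whose covariance commutes with that of $\gamma$ and has polynomially decaying eigenvalues. We do not determine the exact exponent for $p<2$ when $\lambda_i$ decays polynomially. For $p>2$ we obtain only the lower bound $q_{n,p}\ge q_{n,2}$.

Several of our tools have known sources. The rounding lemma is a simple case of Bansal's method~\cite{Bansal}, and quadrature rules that are exact on a subspace are used similarly in~\cite{HOL}. Smoothing by integrating out variables is studied in~\cite{GKS}. Randomly shifted lattices go back to Kendall~\cite{Kendall}, and Beck and Chen~\cite{BC} found that lattices beat the mean square rate for half-planes in the $L^1$ sense. Lower bounds through nonnegative kernels follow the Cassels--Montgomery method~\cite{Montgomery}. The observation that points near a sphere have few additive relations goes back to Behrend~\cite{Behrend}.

Section~\ref{sec:surface} collects the properties of $\gamma_S$ that we need. Section~\ref{sec:two} treats $p=2$. Section~\ref{sec:p} treats $p<2$ and ends with a comparison of rates.

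\subsection{Notation}
Fix an orthonormal basis $(e_i)$ of $X$ and write $x_i=\ip x{e_i}$. Under $\gamma$ and under $\mu$ the coordinates are independent centered Gaussians, with variances $\lambda_i$ and $v_i$ respectively. Throughout, $v_i\asymp i^{-b}$ with $b>1$, and $(\lambda_i)$ is nonincreasing and satisfies one of
\[
\text{(P)}\quad\lambda_i\asymp i^{-a},\ a>1;\qquad\qquad\text{(E)}\quad\lambda_i\asymp e^{-ai},\ a>0.
\]
Put $s=a+b$ in case (P) and $s=\infty$ in case (E). We have $k_n\asymp(\log n)^{1/a}$ in case (P) and $k_n\asymp\log\log n$ in case (E).

The positive constants $c,C$ may depend on $\gamma,\mu,p$ and on parameters declared fixed. The integer $n$ is always large, and $R=\log n$. We write $|x|_\gamma^2=\sum_i\lambda_ix_i^2$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $h_r$ are the orthonormal Hermite polynomials.

\textit{Fourier transform}: we set $\F\nu(\xi)=\int e^{\mathrm i\ip\xi x}\nu(\dd x)$. For $t>0$,
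\begin{equation}\label{eq:fourier}
|\F\nu(t\theta)-\F\mu(t\theta)|\le t\,W_p(\hat\nu_\theta,\hat\mu_\theta).
\end{equation}

\section{Surface measure of the reference Gaussian}\label{sec:surface}
The first subsection below shows that $\gamma_S$ is concentrated near a finite dimensional sphere. The second constructs the kernels for the lower bounds.

\subsection{Marginals and tails}
Up to normalization, $\int f\,\dd\gamma_S$ is the derivative at $r=1$ of $\int_{\|x\|^2\le r}f\,\dd\gamma$. Let $I$ be a set of $j$ indices. Let $\theta''$ be the part of $\theta$ outside $I$, let $\gamma''$ be its law under $\gamma$, and put $\rho=(1-\|\theta''\|^2)^{1/2}$. Polar coordinates in $\R^I$ give
\begin{equation}\label{eq:surface}
\int f\,\dd\gamma_S=\frac{c_\gamma}{\prod_{i\in I}\sqrt{2\pi\lambda_i}}\int_{\|\theta''\|<1}\rho^{j-2}\int_{\mathbb S^{j-1}}f(\rho\omega+\theta'')\,e^{-\rho^2\sum_{i\in I}\omega_i^2/(2\lambda_i)}\,\dd\omega\,\gamma''(\dd\theta''),
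\end{equation}
where $c_\gamma$ does not depend on $I$. For $j\ge2$ one differentiates under the integral. The case $j=1$ follows from $j=2$ by parametrizing the circle by one coordinate.

\begin{lemma}\label{lem:tail}
\textup{(i)} For $l\ge1$, the law of $(\theta_i)_{i\ne l,l+1}$ under $\gamma_S$ has density at most $C/\lambda_{l+1}$ with respect to its law under $\gamma$.

\textup{(ii)} Fix $0<\varepsilon_1<s-1$ and $c_0>0$. For $k\ge2$,
\[
\gamma_S\Big\{\sum_{i>k}\big(1+(i/k)^{\varepsilon_1-b}\big)\theta_i^2>c_0\Big\}\le Ce^{-c/\lambda_k}.
\]
\end{lemma}
\begin{proof}
For (i), take $I=\{l,l+1\}$ in~\eqref{eq:surface}. By (i) with $l=1$, it is enough to prove (ii) under $\gamma$. There the sum has the form $\sum_{i>k}c_ig_i^2$, with independent standard normal $g_i$ and
\[
\sup c_i\le C_1\lambda_k,\qquad\sum c_i\le Ck\lambda_k.
\]
The Chernoff bound with parameter $1/(4C_1\lambda_k)$ gives $\exp(-c/\lambda_k+Ck)$. Since $k\lambda_k\to0$, the claim follows.
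\end{proof}

\subsection{Nonnegative kernels}
The Fourier transform of $\gamma$ is positive, but that of $\gamma_S$ need not be. We recover positivity by changing the density and averaging over radii. For $j\ge2$ and $I=\{1,\dots,j\}$, let $\beta_j$ be the probability measure obtained by deleting the exponential factor in~\eqref{eq:surface} and normalizing. Let $\chi_j$ be the length of a standard Gaussian vector in $\R^j$, independent of all other variables. Then $\E\chi_j^2=j$ and $\PP(\chi_j<\eta)\le\eta^j$.

\begin{lemma}\label{lem:kernel}
For $j\ge2$ and $z\in X$ the following hold.

\textup{(i)} $\beta_j\le e^{1/\lambda_j}\gamma_S$, and $\int\ip\theta z^2\,\dd\beta_j\le(1+1/\lambda_j)|z|_\gamma^2$.

\textup{(ii)} $\E\,\F\beta_j(\chi_jz)\ge0$.

\textup{(iii)} For every integer $l\ge j$, $|\F\beta_j(z)|\le(U_l/|z|_\gamma)^l$, where $U_l=(l+1/\lambda_{4l})^C$ and $C\ge2$ depends only on $\gamma$.
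\end{lemma}
\begin{proof}
(i) The deleted factor lies between $e^{-1/\lambda_j}$ and $1$, which gives the first claim. The measure $\beta_j$ is invariant under sign changes of the coordinates, so it remains to bound $\int\theta_i^2\,\dd\beta_j$. For $i\le j$ this is at most $1\le\lambda_i/\lambda_j$. For $i>j$ it is at most $\lambda_i$, because the weight $\rho^{j-2}\one_{\|\theta''\|<1}$ is nonincreasing in $|\theta_i|$.

(ii) First keep only the coordinates $i\le j+D$. The truncated $\beta_j$ has density proportional to $\exp(-\sum_{i>j}\theta_i^2/(2\lambda_i))$ on $\mathbb S^{j+D-1}$. Hence $\xi=\chi_j\theta$ has Lebesgue density proportional to
\[
\frac{(2\pi)^{D/2}}{\|\xi\|^{D}}\exp\Big(-\frac{\|\xi\|^2}2-\sum_{i>j}\frac{\xi_i^2}{2\lambda_i\|\xi\|^2}\Big)
=\int_{\R^D}\exp\Big(-\frac{(1+|g|^2)\|\xi\|^2}2+\mathrm i\sum_{i>j}\frac{g_i\xi_i}{\sqrt{\lambda_i}}\Big)\dd g .
\]
For each $g$, the integrand has a positive Fourier transform in $\xi$. Fubini's theorem applies because $(1+|g|^2)^{-(j+D)/2}$ is integrable on $\R^D$. This proves (ii) for the truncated measure. Now let $D\to\infty$, using dominated convergence in the formula defining $\beta_j$.

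(iii) Put $\tilde\lambda_i=1$ for $i\le j$ and $\tilde\lambda_i=\lambda_i/(1+\lambda_i)$ for $i>j$, so that $c\lambda_i\le\tilde\lambda_i\le1$. By~\eqref{eq:surface}, $\beta_j$ is the normalized surface measure of the Gaussian $\tilde\gamma$ with these variances. Thus $\F\beta_j(z)=f_z(1)/f_0(1)$, where $f_z$ is the density of $\|x\|^2$ under the complex measure $e^{\mathrm i\ip xz}\tilde\gamma(\dd x)$.

The event $\sum_{i>j}x_i^2\le1/2$ has $\tilde\gamma$-probability at least $c$. The density of $\chi_j^2$ is at least $j^{-Cj}$ on $[1/2,1]$. Hence $f_0(1)\ge j^{-Cj}$. Fourier inversion gives
\begin{align*}
|f_z(1)|&\le\int_\R\Big|\prod_i(1-2\mathrm iy\tilde\lambda_i)^{-1/2}\exp\Big(-\frac{\tilde\lambda_iz_i^2}{2(1-2\mathrm iy\tilde\lambda_i)}\Big)\Big|\dd y\\
&\le\Big(\frac C{\lambda_{2l+4}}\Big)^{l+2}\int_\R(1+4y^2)^{-(l+2)/2}\exp\Big(-\frac{c|z|_\gamma^2}{1+4y^2}\Big)\dd y,
\end{align*}
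where we kept $2l+4$ of the algebraic factors. The inequality $e^{-u}\le(l/u)^{l/2}$ finishes the proof.
\end{proof}

\section{Quantization of order two}\label{sec:two}
In this section we find the order of the correction to the exponent $1/2$.

\begin{theorem}\label{thm:two}
In both cases \textup{(P)} and \textup{(E)}, for all large $n$,
\[
n^{-1/2-C/k_n}\le q_{n,2}\le n^{-1/2-c/k_n}.
\]
In particular, $q_{n,2}=n^{-1/2}\exp\big(-\Theta((\log n)^{1-1/a})\big)$ in case \textup{(P)}.
\end{theorem}

\subsection{Construction of the quantizer}
We rely on the following comparison.

\begin{theorem}[Theorem 1 of~\cite{Peyre}]\label{thm:peyre}
For probability measures $P,Q$ on $\R$,
\[
W_2(P,Q)\le2\sup\Big\{\int f\,\dd(Q-P):\ f\in C^1,\ \int|f'|^2\,\dd P\le1\Big\}.
\]
\end{theorem}

Let $\sigma_\theta^2=\sum_iv_i\theta_i^2$, which is bounded on $S$. For a signed measure $\eta$ on $X$ define
\[
\|\eta\|_\theta^2=\int_{-R}^R\eta\{x:\ip\theta x\le\sigma_\theta\tau\}^2\,\frac{\dd\tau}{\varphi(\tau)}.
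\]
Suppose $\nu$ is a random probability measure with $\E\nu=\mu$. Divide $\ip\theta x$ by $\sigma_\theta$ and move it to the nearest point of $[-R,R]$. Under either $\mu$ or $\nu$, the expected squared cost of this move is at most $n^{-3}$. Theorem~\ref{thm:peyre}, integration by parts and the Cauchy--Schwarz inequality then give
\begin{equation}\label{eq:linear}
\E W_2^2(\hat\nu_\theta,\hat\mu_\theta)\le C\,\E\|\nu-\mu\|_\theta^2+Cn^{-3}.
\end{equation}

The next lemma produces a sample whose variance does not see a given subspace.

\begin{lemma}\label{lem:round}
Let $P$ be a probability measure, $\mathcal H$ a separable Hilbert space and $F\in L^2(P;\mathcal H)$. Let $V\subset L^2(P)$ contain the constants and have dimension at most $N$, and let $\Pi$ be the orthogonal projection onto $V\otimes\mathcal H$. For every $\eta>0$ there is a random probability measure $\nu=\sum_{j\le3N}w_j\delta_{x_j}$ with $0\le w_j\le1/N$, $\E\nu=P$, and
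\[
\E\Big\|\int F\,\dd(\nu-P)\Big\|^2\le\frac2N\|F-\Pi F\|^2_{L^2(P;\mathcal H)}+\eta.
\]
\end{lemma}
\begin{proof}
Draw $x_1,\dots,x_M$ independently from $P$, with $M>N$. Put $G_i=(F-\Pi F)(x_i)$ and start from $y_i=N/M$.

Suppose the set $A=\{i:0<y_i<1\}$ has at least $2N$ elements. The space
\[
W=\Big\{w\in\R^A:\ \sum w_if(x_i)=0\text{ for all }f\in V\Big\}
\]
has dimension at least $|A|/2$. We claim that it contains $w\ne0$ with
\[
\Big\|\sum w_iG_i\Big\|^2\le2\sum w_i^2\|G_i\|^2 .
\]
If $w\mapsto(w_i\|G_i\|)_i$ has a kernel in $W$, take $w$ there. Otherwise note that the Gram matrix of the normalized vectors $G_i$ has trace at most $|A|$. Its compression to the image of $W$ therefore has an eigenvalue at most $2$.

Move $y$ along $w$ to one of the two endpoints of the segment in $[0,1]^M$, at random and with mean zero displacement. Each step removes an index from $A$, so the process stops with $|A|<2N$. Since $\sum y_i=N$ throughout, $\nu=N^{-1}\sum y_i\delta_{x_i}$ has at most $3N$ nonzero terms, and $\E\nu=P$.

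Given the sample, orthogonality of martingale increments yields
\[
\E\Big\|\sum(y_i-N/M)G_i\Big\|^2\le2\sum\operatorname{Var}(y_i)\|G_i\|^2\le\frac{2N}M\sum\|G_i\|^2.
\]
The process does not change the integral of $\Pi F$. The initial sample contributes a further squared error of at most $\|F\|^2/M$, which is below $\eta$ for large $M$.
\end{proof}

Write $x=(x',x'')$, where $x'$ consists of the first $k$ coordinates, and $\mu=\mu'\otimes\mu''$. The following proposition reduces the problem to $\R^k$. It will also be used for $p<2$.

\begin{proposition}\label{prop:reduce}
Fix $0<\varepsilon<s-1$ and $c_1>0$. There is $k\asymp k_n$ with $1/\lambda_k\asymp\log n$ for which the following holds. Let $n^{c_1}\le N\le n$. Let $\nu'$ be a random probability measure on $\R^k$ with $\E\nu'=\mu'$, and set
\[
B(\theta)=\int\E\big\|(\nu'-\mu')\otimes\delta_{x''}\big\|_\theta^2\,\mu''(\dd x'').
\]
Then there is a random probability measure $\nu=\sum_{j\le3N}w_j\,\nu_j'\otimes\delta_{x_j''}$, with $\nu_j'$ independent copies of $\nu'$, such that $\E\nu=\mu$ and, for $1\le p\le2$,
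\[
\E\,SW_p^\gamma(\mu,\nu)^p\le C\big(N^{-1-\varepsilon}+Rn^{-3}\big)^{p/2}+CN^{-p/2}\int B^{p/2}\,\dd\gamma_S .
\]
\end{proposition}
\begin{proof}
Put $Z_i=x_i/\sqrt{v_i}$ and $u_i=\sqrt{v_i}\,\theta_i/\sigma_\theta$. Then $\sum u_i^2=1$ and $\ip\theta x=\sigma_\theta\sum u_iZ_i$. Fix $\varepsilon<\varepsilon_1<s-1$, and let $\zeta_i=2(i/k)^{\varepsilon_1}$ for $i>k$.

\emph{Good directions:} Call $\theta$ good if $\sum_{i>k}\zeta_iu_i^2\le1/2$. Suppose the sum in Lemma~\ref{lem:tail}(ii) is at most $c_0\le1/2$. Since $\|\theta\|=1$, we get $\|\theta'\|^2\ge1/2$ and hence $\sigma_\theta^2\ge ck^{-b}$. We also get $\sum_{i>k}\zeta_iv_i\theta_i^2\le Cc_0k^{-b}$. So $\theta$ is good if $c_0$ is small. Take the least $k$ with $1/\lambda_k\ge C_2\log n$. For $C_2$ large, the directions that are not good have measure at most $n^{-3}$.

\emph{The subspace:} Let $\mathcal I$ be the set of multi-indices $\alpha=(\alpha_i)_{i>k}$ with $\prod\zeta_i^{\alpha_i}\le N^\varepsilon$. Let $V$ be the span of $h_\alpha=\prod h_{\alpha_i}(Z_i)$, $\alpha\in\mathcal I$. For fixed $t\in(1/\varepsilon_1,1/\varepsilon)$,
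\[
|\mathcal I|\le N^{\varepsilon t}\prod_{i>k}(1-\zeta_i^{-t})^{-1}\le N^{\varepsilon t}e^{Ck}\le N,
\]
because $k=o(\log n)$.

\emph{The points $x_j''$:} We use the standard expansions
\begin{equation}\label{eq:hermite}
\one_{g\le\tau}=\Phi(\tau)-\sum_{r\ge1}\frac{\varphi(\tau)h_{r-1}(\tau)}{\sqrt r}h_r(g),\qquad
h_r\Big(\sum u_iZ_i\Big)=\sum_{|\alpha|=r}\sqrt{\frac{r!}{\alpha!}}\,u^\alpha h_\alpha .
\end{equation}
Let $\mathcal H=L^2(S\times[-R,R],\gamma_S\otimes\dd\tau/\varphi)$ and $F(x'')(\theta,\tau)=\mu'\{x':\ip\theta x\le\sigma_\theta\tau\}$. Integration in $x'$ keeps only those $\alpha$ that are supported on $i>k$. Since $\int h_{r-1}^2\varphi=1$, a good $\theta$ contributes at most
\[
\sum_{\alpha\notin\mathcal I}\frac{|\alpha|!}{\alpha!}u^{2\alpha}\le N^{-\varepsilon}\sum_{r\ge0}\Big(\sum_{i>k}\zeta_iu_i^2\Big)^r\le2N^{-\varepsilon}
\]
to the integrand of $\|F-\Pi F\|^2$. Any $\theta$ contributes at most $\int_{-R}^R\Phi(1-\Phi)/\varphi\le CR$. Lemma~\ref{lem:round} thus gives $\nu''=\sum w_j\delta_{x_j''}$ such that $\bar\nu=\mu'\otimes\nu''$ satisfies
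\[
\E\int\|\bar\nu-\mu\|_\theta^2\,\dd\gamma_S\le C\big(N^{-1-\varepsilon}+Rn^{-3}\big).
\]

\emph{Conclusion:} Take the $\nu_j'$ independent of $\nu''$. Given $\nu''$, the measure $\nu-\bar\nu$ is a sum of independent centered terms. Since $w_j^2\le w_j/N$ and $\E\nu''=\mu''$, we obtain $\E\|\nu-\bar\nu\|_\theta^2\le B(\theta)/N$. The claim follows from~\eqref{eq:linear}, $W_p\le W_2$ and Jensen's inequality.
\end{proof}

To estimate $B(\theta)$, put $\omega=u'/|u'|$, which is defined for almost every $\theta$. For fixed $x''$, the condition $\ip\theta x\le\sigma_\theta\tau$ reads $\ip\omega{Z'}\le\tau'$, where $\tau'=(\tau-\sum_{i>k}u_iZ_i)/|u'|$. Convolution of Gaussian densities gives
\begin{equation}\label{eq:conv}
\int\varphi(\tau')\,\mu''(\dd x'')=|u'|\varphi(\tau)\le\varphi(\tau).
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:two}]
Take $\varepsilon=1$, $m=\lfloor n^{1/3}\rfloor$, $N=\lfloor n/(9m)\rfloor$ and $M=\lfloor m^{1/k}\rfloor$. The polynomials of degree less than $M$ on $\R^k$ form a space of dimension at most $m$. Apply Lemma~\ref{lem:round} to this space, to $P=\mu'$, and to
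\[
F(x')=\one_{\ip\omega{Z'}\le\tau'}\in L^2(\gamma_S\otimes\dd\tau/\varphi\otimes\mu'').
\]
It gives $\nu'$ with at most $3m$ atoms.

By~\cite[Theorem 8.91.3]{Szego}, $\sup_\R\varphi h_{r-1}^2\le Cr^{-1/6}$. By~\eqref{eq:hermite}, the part of $\one_{g\le\tau'}$ of degree at least $M$ therefore has squared norm at most $C\varphi(\tau')M^{-1/6}$. With~\eqref{eq:conv} we obtain $\int B\,\dd\gamma_S\le CRm^{-1}M^{-1/6}$.

The measure $\nu$ of Proposition~\ref{prop:reduce} has at most $n$ atoms, so
\[
q_{n,2}^2\le Cn^{-4/3}+CRn^{-1}M^{-1/6}.
\]
Since $\log M\asymp(\log n)/k_n$, which is much larger than $\log R$, this is at most $n^{-1-c/k_n}$.
\end{proof}

\subsection{Lower bound}
A single kernel from Lemma~\ref{lem:kernel} is not enough here. For small $j$ it puts too much mass at low frequencies, where $\F\mu$ is large. For large $j$ the factor $e^{1/\lambda_j}$ is too costly. We therefore remove the low frequencies from each kernel, and repair the resulting negative part with the next one.

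\begin{proposition}\label{prop:lower}
For $1\le p\le2$ we have $q_{n,p}\ge n^{-1/p-C/k_n}$.
\end{proposition}
\begin{proof}
\emph{Parameters:} Let $J$ be the largest power of two not exceeding $k_n$, and let $j$ range over $2,4,\dots,J$. Put
\[
l=k_n^2,\qquad U=U_l\,n^{2/l},\qquad T_*=Un^{2/l}\max_{i\le l}(\lambda_iv_i)^{-1/2}.
\]
By Lemma~\ref{lem:kernel}(iii), $|\F\beta_j(z)|\le n^{-2}$ when $|z|_\gamma\ge U$. Moreover $\mu\{|x|_\gamma\le y\}\le\prod_{i\le l}(y/\sqrt{\lambda_iv_i})$. Hence, for $t\ge T_*$,
\begin{equation}\label{eq:mu}
\int|\F\mu(t\theta)|^2\,\dd\beta_j=\int\F\beta_j(\sqrt2\,tx)\,\mu(\dd x)\le2n^{-2}.
\end{equation}
Set $A_j=e^{-1/\lambda_j}$, so that $\sum A_j\le C$. Define $\eta_j$ and $T_j$ by
\[
\eta_j^j=\frac{A_{2j}}{4A_j},\quad T_{2j}=\frac{\eta_jT_j}{U^2}\quad(j<J),\qquad\qquad\eta_J^J=n^{-2},\quad\eta_JT_J=T_* .
\]
In both cases (P) and (E), $\sum_{j<J}1/(j\lambda_{2j})\le C/(J\lambda_J)\le C(\log n)/k_n$. Also $\log T_*$ and $(\log k_n)\log U$ are $o((\log n)/k_n)$. Consequently $T_2\le n^{C/k_n}$.

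\emph{The kernel:} Let $\Lambda_j$ be $A_j$ times the law of $T_j\chi_j\theta$, with $\theta\sim\beta_j$, restricted to the event $\chi_j\ge\eta_j$. Parts (ii), (iii) and (i) of Lemma~\ref{lem:kernel} give, in this order,
\begin{align*}
\F\Lambda_j(z)&\ge-A_j\eta_j^j&&\text{for all }z,\\
\F\Lambda_j(z)&\ge-A_jn^{-2}&&\text{if }\eta_jT_j|z|_\gamma\ge U,\\
\F\Lambda_j(z)&\ge A_j\Big(\frac34-\frac{j(1+1/\lambda_j)}{2U^2}\Big)\ge\frac{A_j}2&&\text{if }T_j|z|_\gamma\le1/U.
\end{align*}
Let $\Lambda=\sum_j\Lambda_j$. We claim that $\F\Lambda\ge-Cn^{-2}$ on $X$.

Given $z$, let $j_0$ be the first index with $\eta_jT_j|z|_\gamma<U$. The second bound applies to all earlier indices, and to all indices if $j_0$ does not exist. The third bound applies to all later indices. If $j_0<J$, the term $j_0$ is at least $-A_{2j_0}/4$, and the term $2j_0$ compensates for it. If $j_0=J$, that term is at least $-n^{-2}$. This proves the claim.

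\emph{Conclusion:} Let $\nu=\sum_{i\le n}w_i\delta_{x^i}$. Since $\F\Lambda(0)\ge A_2/2$,
\[
\int|\F\nu|^2\,\dd\Lambda=\sum_{i,i'}w_iw_{i'}\F\Lambda(x^i-x^{i'})\ge c\sum_iw_i^2-Cn^{-2}\ge\frac cn .
\]
The measure $\Lambda$ is carried by $\{\|\xi\|\ge T_*\}$, so~\eqref{eq:mu} gives $\int|\F\mu|^2\,\dd\Lambda\le Cn^{-2}$. Using $|\F\nu-\F\mu|\le2$, then~\eqref{eq:fourier} and $A_j\beta_j\le\gamma_S$, we get
\[
\frac cn\le\int|\F\nu-\F\mu|^2\,\dd\Lambda\le2\int|\F\nu-\F\mu|^p\,\dd\Lambda\le Ck_nT_2^p\,SW_p^\gamma(\mu,\nu)^p.\qedhere
\]
\end{proof}

Taking $p=2$ completes the proof of Theorem~\ref{thm:two}.

\begin{remark}\label{rem:cone}
Suppose $\gamma_S$ is replaced by the law of $G/\|G\|$ with $G\sim\gamma$. Then in case (P) only a logarithmic gain is possible.

Indeed, $\|G\|^{-2}\ge e^{-\|G\|^2/2}$. The squared distance is therefore at least $c\,\E W_2^2(\hat\mu_{G'},\hat\nu_{G'})$, where $G'$ is Gaussian with variances $\lambda_i'=\lambda_i/(1+\lambda_i)$. The Gaussian kernel is positive, so $\E|\F\nu(tG')|^2\ge1/n$. For $t=C(\log n)^{s/2}$,
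\[
\E|\F\mu(tG')|^2=\prod_i(1+2t^2\lambda_i'v_i)^{-1/2}\le\frac1{4n}.
\]
By~\eqref{eq:fourier}, the error of order two is at least $cn^{-1/2}(\log n)^{-s/2}$.
\end{remark}

\section{Quantization of order less than two}\label{sec:p}
For $p<2$ it pays to concentrate the error on a small set of directions. Lattices do this, and they lead to a polynomial gain.

\begin{theorem}\label{thm:p}
Let $1\le p<2$.

\textup{(i)} In case \textup{(E)}, $q_{n,p}=n^{-1/p+o(1)}$.

\textup{(ii)} In case \textup{(P)}, there is $\delta>0$ such that, for all large $n$,
\[
n^{-1/p+\delta}\le q_{n,p}\le n^{-\frac s{2+(s-1)p}+o(1)} .
\]
\end{theorem}

The exponent $s/(2+(s-1)p)$ is larger than $1/2$, and it tends to $1/p$ as $s=a+b\to\infty$. The lower bound in (i) is Proposition~\ref{prop:lower}.

\subsection{Lattices in the leading coordinates}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:p}]
The error $q_{n,p}$ is nondecreasing in $p$ and the claimed exponents are continuous, so we may assume $p>1$. Fix $0<\varepsilon<s-1$ and $0<c_1<2/(2+p\varepsilon)$. Take $k$ from Proposition~\ref{prop:reduce}, put $N=\lceil n^{c_1}\rceil$, and define $T$ by $T^k=N^{p\varepsilon/2}$. Then $R^{Ck}=n^{o(1)}$, and $T$ exceeds every fixed power of $R$.

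Draw $x'$ from $\mu'$. Let $\nu'$ be its conditional law given its class modulo the lattice $(2\pi/T)\mathbb Z^k$, so that $\E\nu'=\mu'$.

\emph{Variance:} For bounded $f$, let $P_f$ be the density of the image of $f\mu'$ on the quotient torus, with respect to Haar probability measure. Then $\int f\,\dd\nu'=P_f/P_1$. The Fourier series of $P_1$ shows that $P_1\ge1/2$. For $f$ of mean zero, Parseval's identity gives
\[
\E\Big(\int f\,\dd\nu'\Big)^2=\int\frac{P_f^2}{P_1}\le2\sum_{L\ne0}\Big|\int fe^{\mathrm i\ip L{Z'}}\dd\mu'\Big|^2,
\]
where $L$ runs over the vectors $(T\sqrt{v_i}\,\ell_i)_{i\le k}$ with $\ell\in\mathbb Z^k$.

Take $f=\one_{\ip\omega{Z'}\le\tau'}-\Phi(\tau')$. The function $(\one_{g\le\tau'}-\Phi(\tau'))\varphi(g)$ has $L^1$ norm and total variation at most $C\varphi(\tau')$. Let $L_\perp$ be the part of $L$ orthogonal to $\omega$. The term indexed by $L$ is then at most
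\[
C\varphi(\tau')^2\frac{e^{-|L_\perp|^2}}{1+\ip L\omega^2}\le C\varphi(\tau')\frac{e^{-|L_\perp|^2/2}}{|L|^2}.
\]
By~\eqref{eq:conv} and the subadditivity of $y\mapsto y^{p/2}$,
\[
B(\theta)^{p/2}\le CR\sum_{L\ne0}|L|^{-p}e^{-|L_\perp|^2/4}.
\]

\emph{Average over directions:} The vector $y=(\sqrt{v_i}\,\theta_i)_{i\le k}$ is parallel to $\omega$ and satisfies $|y|\le C$. Hence $|L_\perp|\ge c|L|\operatorname{dist}(y,\R L)$. By Lemma~\ref{lem:tail}(i) with $l=k+1$, the Lebesgue density of $y$ is at most $R^{Ck}$. Therefore
\[
\int e^{-|L_\perp|^2/4}\,\dd\gamma_S\le R^{Ck}|L|^{1-k}.
\]
We have $|L|\ge R^{-C}T|\ell|_\infty$. Since $p>1$, we also have $\sum_{\ell\ne0}|\ell|_\infty^{1-k-p}\le C^k$. It follows that $\int B^{p/2}\,\dd\gamma_S\le n^{o(1)}T^{-k}$, and Proposition~\ref{prop:reduce} gives
\[
\E\,SW_p^\gamma(\mu,\nu)^p\le n^{o(1)}N^{-p(1+\varepsilon)/2}.
\]
The term $Rn^{-3}$ has been absorbed, because $c_1(1+\varepsilon)<2$.

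\emph{Truncation:} Replace $x'$ by $0$ whenever $\|x'\|>R$. Since $\E\nu=\mu$, the expected squared cost is at most $n^{-3}$. The number of remaining atoms is at most
\[
3N\big((RT)^k+1\big)=N^{1+p\varepsilon/2}n^{o(1)}\le n.
\]
Letting $c_1\to2/(2+p\varepsilon)$ gives the exponent $(1+\varepsilon)/(2+p\varepsilon)$. Finally let $\varepsilon\to s-1$.
\end{proof}

\subsection{An obstruction under polynomial decay}
We now assume (P). To attain the exponent $1/p$, the measure $\nu$ would need almost as many additive relations as a finite group. The next lemma shows that a good approximation of $\mu$ cannot have them: in polynomially many coordinates, a signed sum of ten of its points is longer than a difference of two.

\begin{lemma}\label{lem:shell}
Fix an integer $m\ge1$. There is $\delta_0\in(0,1/(2m))$ with the following property. Put $d=\lfloor n^{\delta_0}\rfloor$ and $Z(x)=(x_i/\sqrt{v_i})_{i\le d}$. Let $\nu$ be finitely supported with $SW_1^\gamma(\mu,\nu)\le n^{-1/2}$. Let $X_1,\dots,X_{10}$ be independent with law $\nu$, and let $Y=\sum_i(-1)^iX_i$. Then
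\[
\PP\big(|Z(X_1)|^2>2d\big)+\PP\big(|Z(Y)|^2\le9d\big)\le Cd^{-m}.
\]
\end{lemma}
\begin{proof}
\emph{Truncation:} Put $|x|_*=\int|\ip\theta x|\,\dd\gamma_S$. Lemma~\ref{lem:tail}(i) with $l=1$ gives $\|\ip\cdot x\|_{L^r(\gamma_S)}\le C_r|x|_\gamma$ for every $r$. Conversely, if $|x|_\gamma=2U_2$, Lemma~\ref{lem:kernel} gives $3/4\le|1-\F\beta_2(x)|\le C|x|_*$. Hence $|x|_*\asymp|x|_\gamma$.

By Jensen's inequality,
\[
\int(|x|_*-R)_+\,\dd\nu\le SW_1^\gamma(\mu,\nu)+\int(\|x\|-R)_+\,\dd\mu\le2n^{-1/2}.
\]
Move the mass of $\nu$ in $\{|x|_*>2R\}$ to the origin. This moves mass at most $2n^{-1/2}$, and the resulting measure $\nu_0$ satisfies $SW_1^\gamma(\mu,\nu_0)\le5n^{-1/2}$. It suffices to prove the conclusion for $\nu_0$.

Let $K=4m$, and for $r\le K$ put $P_r(\theta)=\int\ip\theta x^r\,\dd(\nu_0-\mu)$. For real random variables $A,A'$ we have
\[
|\E A^r-\E A'^r|\le r\,(\E|A-A'|)^{1/2}\big(\E(|A|+|A'|)^{2r-1}\big)^{1/2}.
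\]
Applying this to optimal couplings of the projections gives $\int|P_r|\,\dd\gamma_S\le CR^Kn^{-1/4}\le n^{-1/5}$.

\emph{A uniform bound on one section:} Let $D=\lfloor n^{1/(5K(2+a))}\rfloor$. Write $\theta=(\theta_1,y,w)$ with $y=(\theta_2,\dots,\theta_D)$. By~\eqref{eq:surface} with $I=\{1\}$, the density of $(y,w)$ with respect to its Gaussian law is at least $c$ on $\{\|y\|\le1/2,\ \|w\|\le1/2\}$, and the sign of $\theta_1$ is uniform. Each of the two balls has Gaussian measure at least $c$, uniformly in $D$. So we can fix $w$ with $\|w\|\le1/2$ such that
\[
\sum_{r\le K}\sum_\pm\int_{\|y\|\le1/2}\big|P_r\big(\pm\sqrt{1-\|y\|^2-\|w\|^2},\,y,\,w\big)\big|\,\gamma(\dd y)\le Cn^{-1/5}.
\]
On the section $S_w$ of $S$ determined by $w$, we can write $P_r=Q_0(y)+\theta_1Q_1(y)$ with polynomials of degree at most $K$. Adding and subtracting the two signs bounds the integrals of $|Q_0|$ and $|Q_1|$ over $\|y\|\le1/2$ by $Cn^{-1/5}$.

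The Carbery--Wright inequality~\cite{CW} states that $\PP(|Q|\le t\|Q\|_{L^2})\le CKt^{1/K}$ for a nonzero polynomial $Q$ of degree at most $K$ in any number of Gaussian variables. It follows that $\|Q_i\|_{L^2(\gamma)}\le Cn^{-1/5}$. The Hermite expansion of $Q_i$ has at most $D^K$ terms, and each basis function is at most $CD^{aK/2}$ on $\|y\|\le1$. Therefore
\[
\sup_{S_w}|P_r|\le CD^{K(1+a)}n^{-1/5}\le CD^{-K}.
\]

\emph{Moments:} Let $\rho=(1-\|w\|^2)^{1/2}$ and $\theta_\pm=w\pm\rho e_D\in S_w$. Under $\mu$, the variables $\ip{\theta_\pm}x$ have variance at most $C/D$. By the bound on $P_K$, their $L^K$ norms are at most $CD^{-1/2}$ under both $\mu$ and $\nu_0$. The same then holds for their average $\ip wx$.

For a unit vector $\omega\in\R^D$, use $\rho\omega+w\in S_w$ and H\"older's inequality to obtain
\[
\Big|\int\ip\omega x^r\,\dd(\nu_0-\mu)\Big|\le CD^{-1/2},\qquad r\le K.
\]
By polarization, all mixed moments of $x_1,\dots,x_D$ of order at most $K$ agree up to $CD^{-1/2}$. The same is true for the coordinates of $Y$.

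Choose $\delta_0$ so small that $d^{2m(1+b)}\le D^{1/2}$. Then $\E(|Z(X_1)|^2-d)^{2m}$ and $\E(|Z(Y)|^2-10d)^{2m}$, computed under $\nu_0$, differ by at most $C$ from their values under $\mu$. The latter are at most $Cd^m$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:p}\textup{(ii)}]
Let $\nu$ have at most $n$ atoms. Since $1/p>1/2$, we may assume $SW_p^\gamma(\mu,\nu)\le n^{-1/2}$. Fix $m$ with $m(2-p)/(10p)\ge s+1$. Take $\delta_0$ and $d$ from Lemma~\ref{lem:shell}, put $T=d^s$, and fix $j$ with $(j-1)s\delta_0>4$.

Let $\Lambda$ be the law of $T\chi_j\theta$ with $\theta\sim\beta_j$, and let $\kappa=\F\Lambda$. Lemma~\ref{lem:kernel} and $\E\chi_j^{1-j}<\infty$ give
\begin{equation}\label{eq:decay}
0\le\kappa(z)\le C(T|z|_\gamma)^{1-j}.
\end{equation}
Write $I_r=\int|\F\nu|^r\,\dd\Lambda$. Since $\kappa\ge0$, we have $I_2\ge1/n$.

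We compare $I_{12}$ with $I_2$. Let $\nu_1$ be the restriction of $\nu$ to $\{|Z|^2\le2d\}$, and put
\[
G(y)=\iint\kappa(y+x-\tilde x)\,\nu_1(\dd x)\,\nu_1(\dd\tilde x).
\]
The function $G$ is positive definite and $\kappa\ge0$, so $G(y)\le G(0)\le I_2$. If $|Z(y)|>3\sqrt d$, every point $z=y+x-\tilde x$ in the integral satisfies $|Z(z)|\ge(3-2\sqrt2)\sqrt d$. Hence $|z|_\gamma\ge cd^{-s/2}$, and~\eqref{eq:decay} gives $G(y)\le Cn^{-2}$. By Lemma~\ref{lem:shell},
\[
\int|\F\nu_1|^2|\F\nu|^{10}\,\dd\Lambda=\E G(Y)\le Cd^{-m}I_2+Cn^{-2}\le Cd^{-m}I_2.
\]
The same lemma gives $|\F\nu-\F\nu_1|\le Cd^{-m}$. Therefore $I_{12}\le Cd^{-m}I_2$.

By H\"older's inequality,
\[
I_p\ge I_2\,(I_2/I_{12})^{(2-p)/10}\ge c\,n^{-1}d^{m(2-p)/10}.
\]
On the other hand, $|x|_\gamma$ has all negative moments under $\mu$. So~\eqref{eq:decay} gives
\[
\int|\F\mu|^p\,\dd\Lambda=\int\kappa(\sqrt p\,x)\,\mu(\dd x)\le CT^{1-j}\le Cn^{-2}.
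\]
By~\eqref{eq:fourier} and $\beta_j\le C\gamma_S$,
\[
c\,n^{-1/p}d^{s+1}\le\|\F\nu-\F\mu\|_{L^p(\Lambda)}\le Cd^s\,SW_p^\gamma(\mu,\nu).
\]
Any $\delta<\min\{\delta_0,\,1/p-1/2\}$ is thus admissible.
\end{proof}

\subsection{Comparison with empirical measures and with the Wasserstein distance}
Let $\mu^n$ be the empirical measure of $n$ independent samples from $\mu$. Theorem 4.1 of~\cite{Han} gives $\E\,SW_p^\gamma(\mu^n,\mu)\le Cn^{-1/(2p)}$. Comparing the means of the projections shows that this expectation is at least $cn^{-1/2}$. The quantizers constructed above therefore beat independent sampling for every $p\in[1,2]$. Without slicing, the optimal $W_2$ error is of order $(\log n)^{-(b-1)/2}$, see~\cite{LP}.

For example, let $\mu$ be the Wiener measure on $L^2[0,1]$, whose optimal $W_2$ error is of order $(\log n)^{-1/2}$. If $\gamma$ is also the Wiener measure, then $a=b=2$ and
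\[
q_{n,2}=n^{-1/2}e^{-\Theta(\sqrt{\log n})},\qquad n^{-1+\delta}\le q_{n,1}\le n^{-4/5+o(1)}.
\]
If $\gamma$ has the same eigenfunctions and exponentially decaying eigenvalues, then
\[
q_{n,2}=n^{-1/2-\Theta(1/\log\log n)},\qquad q_{n,1}=n^{-1+o(1)}.
\]

\end{document}
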